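# Existence and Nonexistence of Approximating Curves for Nonexpansive Operators

Claude

*Autonomous unpublished manuscript*

**Key words:** Approximating curve, averaged operator, cocoercive operator, hybrid steepest descent, measure of noncompactness, uniformly monotone operator.

**Abstract**

Let $B$ be an everywhere defined maximal monotone operator on a Hilbert space which is uniformly monotone and bounded on bounded sets. We determine when the approximating curve $x_\varepsilon\in T(x_\varepsilon-\varepsilon Bx_\varepsilon)$ exists for small $\varepsilon$, whatever the nonexpansive operator $T$ with a fixed point. This happens if and only if, away from its zero, $B$ is locally cocoercive up to compactness. We also characterize the operators $B$ for which the curve is uniquely defined for small $\varepsilon$. No condition is needed when $T$ is $1/2$-averaged, whereas both conditions remain necessary for $\kappa$-averaged operators as soon as $\kappa>1/2$. In infinite dimension, we construct a strict contraction $T$ and a convex function $\varphi$ with $a$-Hölder gradient, $0<a<1$, such that for $B=\mathrm{Id}+\nabla\varphi$ there is no solution for any $\varepsilon\in\,]0,1[$. The infimal residual is then of order $\varepsilon^{1/(1-a)}$, which is the largest order possible in this class.

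## 1 Introduction

A fixed point of a nonexpansive operator can be singled out by adding a small viscosity term to the fixed point equation and following the perturbed solutions as this term vanishes [5, 13]. The same idea underlies Tikhonov regularization in optimization [1]. Let $T$ be a nonexpansive operator on a Hilbert space $\mathcal H$ with fixed point set $C\neq\varnothing$, and let $B$ be a monotone operator. A standard way to reach the solution $x_0$ of the variational inequality $0\in N_Cx_0+Bx_0$ is the curve

$$x_\varepsilon=T(x_\varepsilon-\varepsilon b_\varepsilon),\qquad b_\varepsilon\in Bx_\varepsilon. \tag{1.1}$$

In the variable $x_\varepsilon-\varepsilon b_\varepsilon$, it is the implicit form of Yamada's hybrid steepest descent method [15]. The results of Combettes and Hirstoaga [7] show that (1.1) has a unique solution, which converges strongly to $x_0$, in two situations.

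- $T$ is an arbitrary nonexpansive operator, $B$ is strongly monotone and Lipschitz-continuous, and $\varepsilon$ is small [7, Theorem 2.3 and Example 2.4].
- $T$ is firmly nonexpansive and $B$ is any everywhere defined maximal monotone operator which is uniformly monotone and bounded on bounded sets [7, Theorem 3.10]. Such a $B$ may be set-valued.

To accommodate a general $T$ and a general $B$ at the same time, [7, Section 4] replaces (1.1) by other equations. The later work known to us keeps a Lipschitz assumption. For instance, (1.1) is studied in Banach spaces in [6] when $\mathrm{Id}-B$ is a strict contraction, and a hybrid iteration for strongly monotone operators which are Lipschitz-continuous on bounded sets is given in [9].

We show that the two results above cannot be merged, and we find the exact extent to which the first one can be improved. Within the class of operators $B$ of the second result, Theorem 2.10 gives a necessary and sufficient condition for (1.1) to be solvable, for every $T$, when $\varepsilon$ is small. The condition is automatic in finite dimension. It fails for the elastic net penalty on $L^2(0,1)$, and also for some Lipschitz-continuous uniformly monotone operators. Theorem 3.2 gives the corresponding criterion for unique solvability. Theorem 4.1 measures how far (1.1) can be from having a solution when $B-\mathrm{Id}$ is the gradient of a convex function and has a prescribed modulus of continuity.

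The topological input in our constructions comes from the theorems of Lin and Sternfeld [10] and of Benyamini and Sternfeld [4]. The main difficulty in Theorem 2.10 is that $B$ is given, and that the failure of our condition only provides a discrete subset of its graph. Monotonicity turns out to be enough to exclude solutions in the whole space from this information.

In what follows, $\mathcal H$ is a real Hilbert space, $\langle\cdot\mid\cdot\rangle$ is its scalar product, and $\|\cdot\|$ is its norm. For a nonempty closed convex set $C$, we write $P_C$ for the projector, $d_C$ for the distance function, and $N_C$ for the normal cone operator. Strong convergence is denoted by $\to$ and weak convergence by $\rightharpoonup$.

## 2 Solvable perturbed problems

Single-valued operators on $\mathcal H$ are defined everywhere. Given $\kappa\in\,]0,1]$, an operator is $\kappa$-averaged if it equals $(1-\kappa)\mathrm{Id}+\kappa N$ for some nonexpansive $N$. Thus $\kappa=1$ corresponds to nonexpansive operators and $\kappa=1/2$ to firmly nonexpansive ones.

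The Kuratowski measure $\mu(S)$ of a bounded set $S$ is the infimum of the numbers $d$ such that $S$ is a finite union of sets of diameter at most $d$. Darbo's theorem [8] states that a continuous self-map $R$ of a nonempty bounded closed convex set has a fixed point if, for some $k<1$, $\mu(R(S))\le k\mu(S)$ for all subsets $S$.

**Definition 2.1** *An operator $B\colon\mathcal H\to2^{\mathcal H}$ is* admissible *if it is maximal monotone, has domain $\mathcal H$, maps bounded sets to bounded sets, and satisfies*

$$(\forall (x,b)\in\operatorname{gr}B)(\forall (x',b')\in\operatorname{gr}B)\quad \langle x-x'\mid b-b'\rangle\ge c(\|x-x'\|) \tag{2.1}$$

*for a nondecreasing function $c\colon[0,+\infty[\,\to[0,+\infty[$ with $c^{-1}(0)=\{0\}$ and $\lim_{t\to+\infty}c(t)/t=+\infty$.*

**Lemma 2.2** [7, Lemma 3.8, Example 3.2, and Theorem 3.10] *Let $B$ be admissible and let $A$ be maximal monotone. Then, for every $\varepsilon>0$, the inclusion $0\in Ax+\varepsilon Bx$ has exactly one solution. If $C=A^{-1}0\ne\varnothing$, this solution converges strongly as $\varepsilon\to0$ to the unique $x_0$ such that $0\in N_Cx_0+Bx_0$.*

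In Sections 2 and 3, $B$ is admissible and $z$ is its unique zero. If $T$ is nonexpansive and $\operatorname{Fix}T\neq\varnothing$, the point $x_0$ associated with $C=\operatorname{Fix}T$ is called the *viscosity solution* for $T$. We set

$$\Sigma_\varepsilon(T)=\{x\in\mathcal H\mid(\exists\, b\in Bx)\ \ x=T(x-\varepsilon b)\}. \tag{2.2}$$

**Definition 2.3** *Let $U\subset\mathcal H$ and $\beta>0$. Then $B$ is $\beta$-*cocoercive *on $U$ if*

$$\langle x-x'\mid b-b'\rangle\ge\beta\|b-b'\|^2 \tag{2.3}$$

*for all $(x,b)$ and $(x',b')$ in $\operatorname{gr}B\cap(U\times\mathcal H)$. It is* essentially $\beta$-cocoercive *on $U$ if every sequence $(x_n,b_n)_{n\ge1}$ in $\operatorname{gr}B\cap(U\times\mathcal H)$ with $\inf_{m\ne n}\|b_m-b_n\|>0$ has two distinct terms which satisfy (2.3). It is (essentially) cocoercive* near *a point if it is (essentially) $\beta$-cocoercive on a neighborhood of that point for some $\beta>0$.*

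**Lemma 2.4** *Let $B$ be essentially $\beta$-cocoercive on a bounded set $U$, let $Z\subset\operatorname{gr}B\cap(U\times\mathcal H)$, and let $d\geq0$. Suppose that $\langle x-x'\mid b-b'\rangle\le d\|b-b'\|$ for all $(x,b)$ and $(x',b')$ in $Z$. Then the set $Z_2$ of second components of points of $Z$ satisfies $\mu(Z_2)\le2d/\beta$.*

*Proof.* Let $r>d/\beta$. Two points of $Z$ with $\|b-b'\|\ge r$ violate (2.3). Hence $Z_2$ contains no infinite sequence with mutual distances at least $r$, and finitely many balls of radius $r$ cover it. ☐

**Example 2.5**

(i) If $\dim\mathcal H<+\infty$, then $B$ is essentially cocoercive near every point.

(ii) Suppose that $B$ is $\alpha$-strongly monotone, i.e., $c(t)=\alpha t^2$. Then $B$ is essentially cocoercive near a point if and only if there are a bounded neighborhood $U$ of that point and $k>0$ such that

$$(\forall S\subset U)\quad\mu(B(S))\le k\mu(S). \tag{2.4}$$

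*Proof.* (i): A bounded set contains no infinite separated sequence.

(ii): Let $B$ be essentially $\beta$-cocoercive on a bounded set $U$. Lemma 2.4 gives $\mu(B(S))\le(2/\beta)\operatorname{diam}S$ for every $S\subset U$. Applying this to the members of finite covers, we obtain (2.4).

Conversely, assume (2.4) and take a sequence as in Definition 2.3. The numbers $\|b_m-b_n\|$, $m\neq n$, lie in a compact subset of $]0,+\infty[$. By Ramsey's theorem, we may pass to a subsequence for which they all lie in an interval $[r,2r]$ with $r>0$. The set $S=\{x_n\}_{n\geq1}$ then satisfies $r\le\mu(B(S))\le k\operatorname{diam}S$. Hence $\|x_m-x_n\|\ge r/(2k)\ge\|b_m-b_n\|/(4k)$ for some $m\ne n$, and these two terms satisfy (2.3) with $\beta=\alpha/(16k^2)$. ☐

The next lemma turns (1.1) into a fixed point problem for $b_\varepsilon$.

**Lemma 2.6** *Let $T$ be a nonexpansive operator with $\operatorname{Fix}T\neq\varnothing$ and viscosity solution $x_0$. For every $\varepsilon>0$ and $w\in\mathcal H$, there is a unique pair $(x,b)=(X_\varepsilon w,R_\varepsilon w)$ in $\operatorname{gr}B$ such that*

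$$(\mathrm{Id}-T)(x-\varepsilon w)+\varepsilon b=0. \tag{2.5}$$

*Moreover:*

(i) *A pair $(x,b)\in\operatorname{gr}B$ satisfies $x=T(x-\varepsilon b)$ if and only if $b=R_\varepsilon b$ and $x=X_\varepsilon b$.*

(ii) *The pairs $(x,b)$ and $(x',b')$ associated with $w$ and $w'$ satisfy*

$$\langle x-x'\mid b-b'\rangle+\frac\varepsilon2\|b-b'\|^2\le\varepsilon\|w-w'\|\,\|b-b'\|. \tag{2.6}$$

*In particular, $R_\varepsilon$ is Lipschitz-continuous with constant $2$.*

(iii) *$X_\varepsilon w\to x_0$ as $\varepsilon\to0$, uniformly for $w$ in bounded sets.*

*Proof.* The operator $D=\mathrm{Id}-T$ is maximal monotone and satisfies $\langle y-y'\mid Dy-Dy'\rangle\ge\|Dy-Dy'\|^2/2$. Lemma 2.2 with $A=D(\cdot-\varepsilon w)$ determines $x$, and (2.5) then determines $b$.

(i): For $w=b$, (2.5) reads $x=T(x-\varepsilon b)$.

(ii): Apply the inequality for $D$ to $y=x-\varepsilon w$ and $y'=x'-\varepsilon w'$, and use Cauchy-Schwarz.

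(iii): By (2.1) and (2.6), $c(\|X_\varepsilon w-X_\varepsilon0\|)\le\varepsilon\|w\|^2/2$. By Lemma 2.2, $X_\varepsilon0\to x_0$. ☐

Our counterexamples are built with the following lemma. It combines the known correspondence between averaged and comonotone operators [3] with the Kirszbraun-Valentine theorem [14], by which a nonexpansive map from a subset of a Hilbert space to a Hilbert space has a nonexpansive extension to the whole space.

**Lemma 2.7** *Let $\kappa\in\,]1/2,1]$ and set $\sigma=1-1/(2\kappa)\in\,]0,1/2]$. Let $\Gamma\subset\mathcal H\times\mathcal H$ be a nonempty set such that*

$$(\forall(x,u)\in\Gamma)(\forall(x',u')\in\Gamma)\quad\langle x-x'\mid u-u'\rangle\le\sigma\|u-u'\|^2. \tag{2.7}$$

*Then there is a $\kappa$-averaged operator $T$ such that $x=T(x-u)$ for every $(x,u)\in\Gamma$. If $\Gamma=\{(\Phi u,u)\mid u\in\mathcal H\}$ with $\Phi$ continuous, then $x=T(x-u)\Leftrightarrow x=\Phi u$, and in particular $\operatorname{Fix}T=\{\Phi0\}$.*

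*Proof.* Apply the identity

$$\|x-u+u/\kappa\|^2-\|x-u\|^2=\frac2\kappa\big(\langle x\mid u\rangle-\sigma\|u\|^2\big)$$

to differences of points of $\Gamma$. It shows that the map $x-u\mapsto x-u+u/\kappa$, $(x,u)\in\Gamma$, is well defined and nonexpansive. Extend it to a nonexpansive operator $N$ on $\mathcal H$ and set $T=(1-\kappa)\mathrm{Id}+\kappa N$.

In the second assertion, $\mathrm{Id}-\Phi$ is continuous and strongly monotone, hence surjective [11]. Suppose that $x=T(x-u)$ and choose $u'$ such that $\Phi u'-u'=x-u$. Then $x=T(\Phi u'-u')=\Phi u'$, and therefore $u'=u$. ☐

**Lemma 2.8** *There is an absolute constant $\Lambda$ with the following property. Let $K$ be the closed convex hull of an orthonormal sequence $(e_k)_{k\geq1}$ in $\mathcal H$. Then there is a map $G\colon K\to\mathcal H$, bounded by $\Lambda$ and Lipschitz-continuous with constant $\Lambda$, such that*

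$$(\forall p\in K)(\exists\, k\geq1)\quad\langle Gp\mid e_k-p\rangle\ge1. \tag{2.8}$$

*Proof.* By [10], every convex subset of a normed space which is not totally bounded has a Lipschitz-continuous self-map $f$ with $d=\inf_p\|f(p)-p\|>0$. Take such a map on $K$ and set $G=2(f-\mathrm{Id})/d^2$. Since $f(p)\in K$,

$$\sup_k\langle Gp\mid e_k-p\rangle\ge\langle Gp\mid f(p)-p\rangle\ge2.$$

Any two orthonormal sequences are related by a linear isometry of their closed spans, so one constant $\Lambda$ serves for all of them. ☐

We come to the central construction.

**Proposition 2.9** *Suppose that $B$ is not essentially cocoercive near $x_0\in\mathcal H$, and let $\delta>0$. Then there is a continuous operator $\Psi\colon\mathcal H\to\mathcal H$ such that, for all $b$ and $b'$ in $\mathcal H$,*

$$\|\Psi b\|\le\delta,\qquad\langle\Psi b-\Psi b'\mid b-b'\rangle\le\delta\|b-b'\|^2,\qquad b\notin B(x_0+\Psi b). \tag{2.9}$$

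*Proof.* Let $L$ bound the values of $B$ on the closed unit ball centered at $x_0$. Fix $\eta\in\,]0,1]$ such that $\eta(3+8L\Lambda)\le\delta$ and $2\eta\Lambda\le\delta$. By assumption, there is a sequence $(x_n,b_n)_{n\geq1}$ in $\operatorname{gr}B$ such that $\|x_n-x_0\|\le\eta$, $\inf_{m\ne n}\|b_m-b_n\|>0$, and

$$\langle x_m-x_n\mid b_m-b_n\rangle<\eta\|b_m-b_n\|^2\quad\text{whenever } m\ne n. \tag{2.10}$$

We first normalize this sequence. After extraction, $x_n\rightharpoonup\bar x$, $b_n\rightharpoonup\bar b$, and $\|b_n-\bar b\|\to r$. Here $\|\bar x-x_0\|\le\eta$ and $r\le2L$, while $r>0$ because $(b_n)$ is separated. Set $y_n=x_n-\bar x$ and $v_n=(b_n-\bar b)/r$. Both sequences converge weakly to $0$, $\|y_n\|\le2\eta$, and $\|v_n\|\to1$. We may assume that $\langle y_n\mid v_n\rangle$ converges. Letting $m\to+\infty$ and then $n\to+\infty$ in (2.10), we find that

$$\lim\langle y_n\mid v_n\rangle\le\eta r.$$

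Set $\rho=2\eta r\Lambda+2\eta$ and fix $\zeta$ such that

$$0<\zeta<\frac{\eta r}{3\rho+2}. \tag{2.11}$$

The Gram-Schmidt process, applied to a sufficiently sparse subsequence, gives an orthonormal sequence $(e_k)$ with $\|v_k-e_k\|\to0$. Since $y_k\rightharpoonup0$ and $e_k\rightharpoonup0$, a further inductive extraction ensures that, for all $j\ne k$,

$$\|v_k-e_k\|\le\zeta,\qquad\langle y_k\mid e_k\rangle\le\eta r+\zeta,\qquad|\langle y_k\mid e_j\rangle|\le\zeta. \tag{2.12}$$

Let $K$ and $G$ be as in Lemma 2.8. Then

$$(\forall k\geq1)(\forall p\in K)\quad\langle y_k\mid e_k-p\rangle\le\eta r+2\zeta, \tag{2.13}$$

since this holds whenever $p$ is one of the vectors $e_j$.

Next, define

$$M\colon v\mapsto\frac{v-P_Kv}{\max\{d_K(v),\zeta\}}.$$

This is the gradient of the convex function $v\mapsto\int_0^{d_K(v)}\min\{s/\zeta,1\}\,ds$. It is therefore monotone, and it is continuous and bounded by $1$. Set

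$$\Psi b=\bar x-x_0+2\eta r\,G(P_Kv)-\rho Mv,\quad\text{where}\quad v=\frac{b-\bar b}{r}. \tag{2.14}$$

Then $\Psi$ is continuous and $\|\Psi b\|\le3\eta+4\eta r\Lambda\le\delta$. As a function of $b$, the term $2\eta rG(P_Kv)$ is Lipschitz-continuous with constant $2\eta\Lambda\leq\delta$. Since $M$ is monotone, the second property in (2.9) follows.

Finally, suppose that $b\in B(x_0+\Psi b)$. Let $v$ be as in (2.14), and set $p=P_Kv$, $t=\|v-p\|$, and

$$y=x_0+\Psi b-\bar x=2\eta rGp-\rho Mv.$$

Choose $k$ as in (2.8). By monotonicity of $B$,

$$0\le\langle y-y_k\mid v-v_k\rangle. \tag{2.15}$$

We split $v-v_k$ into $v-p$, $p-e_k$, and $e_k-v_k$. Since $\|2\eta rGp-y_k\|\le\rho$,

$$\langle y-y_k\mid v-p\rangle\le\rho t-\frac{\rho t^2}{\max\{t,\zeta\}}\le\rho\zeta
\qquad\text{and}\qquad
\langle y-y_k\mid e_k-v_k\rangle\le2\rho\zeta.$$

Since $Mv\in N_Kp$, it follows from (2.8) and (2.13) that

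$$\begin{aligned}\langle y-y_k\mid p-e_k\rangle&=-2\eta r\langle Gp\mid e_k-p\rangle+\rho\langle Mv\mid e_k-p\rangle+\langle y_k\mid e_k-p\rangle\\&\le-\eta r+2\zeta.\end{aligned}$$

Thus (2.15) yields $0\le-\eta r+(3\rho+2)\zeta$, which contradicts (2.11). ☐

We shall also use the following bounds. Given $x_0\ne z$, set $\theta=\|x_0-z\|/2$. Then there are constants $0<l\le L$ such that

$$\big[\,\|x-x_0\|\le\theta\ \text{ and }\ b\in Bx\,\big]\quad\Rightarrow\quad l\le\|b\|\le L. \tag{2.16}$$

Indeed, $B$ is bounded on bounded sets, and (2.1) gives $c(\theta)\le\langle x-z\mid b\rangle\le3\theta\|b\|$.

**Theorem 2.10** *Let $B$ be admissible with zero $z$, let $x_0\in\mathcal H$, and let $\kappa\in\,]1/2,1]$. Then the following are equivalent.*

(i) *$x_0=z$, or $B$ is essentially cocoercive near $x_0$.*

(ii) *For every nonexpansive operator $T$ with $\operatorname{Fix}T\neq\varnothing$ and viscosity solution $x_0$, there are $\bar\varepsilon>0$ and points $x_\varepsilon\in\Sigma_\varepsilon(T)$, $0<\varepsilon<\bar\varepsilon$, such that $x_\varepsilon\to x_0$ as $\varepsilon\to0$.*

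(iii) *For every $\kappa$-averaged operator $T$ with $\operatorname{Fix}T=\{x_0\}$, the set $\Sigma_\varepsilon(T)$ is nonempty for all sufficiently small $\varepsilon>0$.*

*Proof.* (i)$\Rightarrow$(ii): If $x_0=z$, take $x_\varepsilon=z$ and $b_\varepsilon=0$. Otherwise, let $B$ be essentially $\beta$-cocoercive on a ball $U$ centered at $x_0$, and let $W$ be a closed ball containing $B(U)$. By Lemma 2.6(iii), there is $\bar\varepsilon\in\,]0,\beta/2]$ such that $X_\varepsilon(W)\subset U$ for $\varepsilon<\bar\varepsilon$.

For such an $\varepsilon$, $R_\varepsilon$ is a continuous self-map of $W$. If $S\subset W$, then (2.6) and Lemma 2.4 give $\mu(R_\varepsilon(S))\le(2\varepsilon/\beta)\operatorname{diam}S$. Passing to finite covers, we obtain

$$(\forall S\subset W)\quad\mu(R_\varepsilon(S))\le\frac{2\varepsilon}\beta\,\mu(S).$$

By Darbo's theorem, $R_\varepsilon$ has a fixed point $b_\varepsilon\in W$. By Lemma 2.6(i)&(iii), $x_\varepsilon=X_\varepsilon b_\varepsilon$ lies in $\Sigma_\varepsilon(T)$ and converges to $x_0$.

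(ii)$\Rightarrow$(iii): If $\operatorname{Fix}T=\{x_0\}$, the viscosity solution is $x_0$.

(iii)$\Rightarrow$(i): Suppose that (i) fails. Take $\theta$, $l$, and $L$ as in (2.16) and $\sigma$ as in Lemma 2.7, and set $\varepsilon_n=(l/(2L))^n$ for $n\geq1$. Let $\chi\colon[0,+\infty[\,\to[0,1]$ be Lipschitz-continuous, with constant $\lambda$ say, equal to $1$ on $[l,L]$, and equal to $0$ outside $]l/2,2L[$. Choose numbers $\delta_n>0$ such that

$$\sum_{n\geq1}\delta_n\le\theta\qquad\text{and}\qquad(1+\lambda)\sum_{n\geq1}\frac{\delta_n}{\varepsilon_n}\le\sigma. \tag{2.17}$$

Let $\Psi_n$ be given by Proposition 2.9 with $\delta=\delta_n$, and define

$$\Phi\colon u\mapsto x_0+\sum_{n\ge1}\chi\big(\|u\|/\varepsilon_n\big)\,\Psi_n(u/\varepsilon_n). \tag{2.18}$$

The series converges uniformly, so $\Phi$ is continuous. Moreover, $\Phi0=x_0$ and $\|\Phi u-x_0\|\le\theta$ for every $u$. By (2.9),

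$$\begin{aligned}&\big\langle\chi(\|b\|)\Psi_nb-\chi(\|b'\|)\Psi_nb'\,\big|\,b-b'\big\rangle\\&\qquad=\chi(\|b\|)\langle\Psi_nb-\Psi_nb'\mid b-b'\rangle+\big(\chi(\|b\|)-\chi(\|b'\|)\big)\langle\Psi_nb'\mid b-b'\rangle\\&\qquad\le(1+\lambda)\delta_n\|b-b'\|^2.\end{aligned}$$

Rescaling and summing, we deduce from (2.17) that $\langle\Phi u-\Phi u'\mid u-u'\rangle\le\sigma\|u-u'\|^2$. Lemma 2.7 provides a $\kappa$-averaged operator $T$ such that $\operatorname{Fix}T=\{x_0\}$ and $x=T(x-u)\Leftrightarrow x=\Phi u$.

Suppose that $x\in\Sigma_{\varepsilon_n}(T)$. Then $x=\Phi(\varepsilon_nb)$ for some $b\in Bx$, and (2.16) gives $l\le\|b\|\le L$. The number $\varepsilon_n\|b\|/\varepsilon_m$ is therefore at most $l/2$ if $m<n$, and at least $2L$ if $m>n$. Hence (2.18) reduces to $x=x_0+\Psi_nb$, which contradicts (2.9). Thus $\Sigma_{\varepsilon_n}(T)=\varnothing$ for every $n$, and (iii) fails. ☐

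**Example 2.11**

(i) Let $\mathcal H=L^2(0,1)$, let $1\le p<2$, and let $B$ be the subdifferential of $x\mapsto\|x\|^2/2+\|x\|_{L^p}^p/p$. The case $p=1$ is the elastic net. Then $B$ is admissible and $z=0$, but $B$ is essentially cocoercive near no point.

Indeed, let $(x_0,b_0)\in\operatorname{gr}B$, let $s>0$, let $E$ be a set of positive measure, and take pairwise orthogonal functions $r_n$ with $|r_n|=1_E$. The pairs

$$x_n=(1-1_E)x_0+sr_n,\qquad b_n=(1-1_E)b_0+(s+s^{p-1})r_n$$

lie in $\operatorname{gr}B$, the sequence $(b_n)$ is separated, and $b_m-b_n=(1+s^{p-2})(x_m-x_n)$. It remains to let $s$ and the measure of $E$ tend to $0$. Consequently, assertion (iii) of Theorem 2.10 fails at every $x_0\ne0$.

(ii) Lipschitz continuity does not suffice without strong monotonicity. Let $\mathcal H=\ell^2$, let $J$ be a skew-adjoint linear isometry, let $w\ne0$, and set $Bx=w+Jx+m(x)x$, where $m(x)=\min\{\|x\|,1\}$. Then $B$ is Lipschitz-continuous and

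$$\langle x-y\mid Bx-By\rangle=\frac{m(x)+m(y)}2\|x-y\|^2+\frac{m(x)-m(y)}2\big(\|x\|^2-\|y\|^2\big).$$

Hence $B$ is admissible with $c(t)=\min\{t,1\}t^2/2$, and $z\ne0$. Let $(e_n)$ be orthonormal and let $0<s<1$. For $m\neq n$, the points $x_n=se_n$ satisfy $\|Bx_m-Bx_n\|\geq s$ and

$$\langle x_m-x_n\mid Bx_m-Bx_n\rangle=\frac{s}{1+s^2}\|Bx_m-Bx_n\|^2.$$

Letting $s\to0$, we see that the assertions of Theorem 2.10 fail at $x_0=0$.

**Remark 2.12** The restriction $\kappa>1/2$ is sharp. If $\kappa\le1/2$, then $T=(\mathrm{Id}+A)^{-1}$ for a maximal monotone operator $A$. In this case (1.1) reads $0\in Ax_\varepsilon+\varepsilon Bx_\varepsilon$, and Lemma 2.2 applies to every admissible $B$.

Combining Theorem 2.10 with Example 2.5(ii), we find that, for strongly monotone operators, a hypothesis of Darbo type is necessary as well as sufficient.

**Corollary 2.13** *Let $B$ be admissible and strongly monotone, with zero $z$. Then the following are equivalent.*

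(i) *Every point other than $z$ has a bounded neighborhood $U$ on which (2.4) holds for some $k>0$.*

(ii) *For every nonexpansive operator $T$ with $\operatorname{Fix}T\neq\varnothing$, (1.1) is solvable for all sufficiently small $\varepsilon>0$.*

## 3 Uniquely solvable perturbed problems

The curves in [7] are uniquely defined by their equations. We now determine when (1.1) has this property for small $\varepsilon$. The next lemma takes care of points at which $B$ has several values.

**Lemma 3.1** *Let $U$ be open, let $\eta>0$, and let $(x,b)$ and $(x',b')$ be points of $\operatorname{gr}B\cap(U\times\mathcal H)$ such that $\langle x-x'\mid b-b'\rangle<\eta\|b-b'\|^2$. Then $(x',b')$ can be replaced by a pair with the same properties whose first component differs from $x$.*

*Proof.* Suppose that $x'=x$, and note that $b'\ne b$. Take $t\in\,]0,\eta[$ such that $x''=x+t(b'-b)\in U$, and take $b''\in Bx''$. By monotonicity, $\langle b'-b\mid b''-b'\rangle\ge0$, whence $0<\|b'-b\|\le\|b''-b\|$. Therefore $\langle x''-x\mid b''-b\rangle\le t\|b''-b\|^2<\eta\|b''-b\|^2$. ☐

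**Theorem 3.2** *Let $B$ be admissible with zero $z$, and let $\kappa\in\,]1/2,1]$. Then the following are equivalent.*

(i) *$B$ is cocoercive near every point other than $z$, and*

$$(\exists\,\beta>0)(\forall(x,b)\in\operatorname{gr}B)\quad\langle x-z\mid b\rangle\ge\beta\|b\|^2. \tag{3.1}$$

(ii) *For every nonexpansive operator $T$ with $\operatorname{Fix}T\ne\varnothing$, the set $\Sigma_\varepsilon(T)$ is a singleton for all sufficiently small $\varepsilon>0$, and its element converges strongly to the viscosity solution as $\varepsilon\to0$.*

(iii) *For every $\kappa$-averaged operator $T$ with $\operatorname{Fix}T\ne\varnothing$, the set $\Sigma_\varepsilon(T)$ has at most one element for all sufficiently small $\varepsilon>0$.*

*Proof.* (i)$\Rightarrow$(ii): Let $x_0$ be the viscosity solution. In view of Theorem 2.10, only uniqueness has to be proved. If $(x,b)$ solves (1.1), then $\|x-x_0\|\le\|x-\varepsilon b-x_0\|$, that is,

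$$\langle x-x_0\mid b\rangle\le\frac\varepsilon2\|b\|^2. \tag{3.2}$$

If $x_0=z$ and $\varepsilon<2\beta$, then (3.1) and (3.2) force $b=0$, and hence $x=z$.

Now let $x_0\ne z$ and $\varepsilon\le\beta$. Set $y=2x_0-z$ and fix $v\in By$. By (3.1) and (3.2), $\langle x-y\mid b\rangle\le0$, so that $c(\|x-y\|)\le\|x-y\|\,\|v\|$. The solutions $(x,b)$ are therefore bounded independently of $\varepsilon\leq\beta$. By Lemma 2.6(i)&(iii), for small $\varepsilon$, the set $\Sigma_\varepsilon(T)$ lies in a fixed neighborhood of $x_0$ on which $B$ is $\beta'$-cocoercive for some $\beta'>0$. Since $T$ is nonexpansive, any two solutions then satisfy

$$\beta'\|b-b'\|^2\le\langle x-x'\mid b-b'\rangle\le\frac\varepsilon2\|b-b'\|^2.$$

For $\varepsilon<2\beta'$ this gives $b=b'$, and $x=x'$ follows from (2.1).

(ii)$\Rightarrow$(iii): Clear.

(iii)$\Rightarrow$(i): Let $\sigma$ be as in Lemma 2.7. Suppose first that $B$ is not cocoercive near some $x_0\ne z$. With the constants of (2.16), set

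$$\varepsilon_n=(l/(2L))^n\qquad\text{and}\qquad\eta_n=\min\{\theta,\sigma\varepsilon_n,\sigma l\varepsilon_n/4\}\qquad(n\geq1).$$

By Lemma 3.1, there are $(x_n,b_n)$ and $(x_n',b_n')$ in $\operatorname{gr}B$ such that $x_n$ and $x'_n$ are distinct, both lie within $\eta_n$ of $x_0$, and $\langle x_n-x_n'\mid b_n-b_n'\rangle<\eta_n\|b_n-b_n'\|^2$. Let $\Gamma$ consist of $(x_0,0)$ and of all the pairs $(x_n,\varepsilon_nb_n)$ and $(x_n',\varepsilon_nb_n')$.

The two pairs of index $n$ satisfy (2.7) because $\eta_n\le\sigma\varepsilon_n$. If $(x,u)$ has index $n$, and $(x',u')$ has a larger index or equals $(x_0,0)$, then

$$\|u-u'\|\ge\varepsilon_nl-\varepsilon_{n+1}L=\frac{\varepsilon_nl}2\qquad\text{and}\qquad\|x-x'\|\le2\eta_n\le\sigma\|u-u'\|.$$

Thus (2.7) holds. Lemma 2.7 gives a $\kappa$-averaged operator $T$ with $Tx_0=x_0$ and $\{x_n,x_n'\}\subset\Sigma_{\varepsilon_n}(T)$ for every $n$. This contradicts (iii).

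Suppose next that (3.1) fails. By Lemma 3.1 with $(x,b)=(z,0)$, there are $(x_n,b_n)\in\operatorname{gr}B$ such that $y_n=x_n-z\ne0$ and $\langle y_n\mid b_n\rangle<n^{-3}\|b_n\|^2$. With $u_n=b_n/n$, we have

$$0\leq\langle y_n\mid u_n\rangle<\frac{\|u_n\|^2}{n^2}\qquad\text{and}\qquad c(\|y_n\|)<\frac{\|u_n\|^2}n. \tag{3.3}$$

Set $q(y,u)=\sigma\|u\|^2-\langle y\mid u\rangle$. After discarding finitely many terms, $q(y_n,u_n)>0$ for every $n$. Along a subsequence, one of the following cases occurs.

- $(y_n)$ is bounded. Then $(b_n)$ is bounded, $u_n\to0$, and $y_n\to0$ by (3.3). For fixed $m$, it follows that $q(y_n-y_m,u_n-u_m)\to q(y_m,u_m)>0$.
- $\|y_n\|\to+\infty$. Then (3.3) gives $\|u_n\|\to+\infty$ and $\|y_n\|=o(\|u_n\|^2)$. For fixed $m$, it follows that $q(y_n-y_m,u_n-u_m)=(\sigma+o(1))\|u_n\|^2$.

In both cases, we can select inductively an infinite set $I$ of indices such that $\Gamma=\{(z,0)\}\cup\{(x_n,u_n)\}_{n\in I}$ satisfies (2.7). Lemma 2.7 gives a $\kappa$-averaged operator $T$ with $Tz=z$ and $\{z,x_n\}\subset\Sigma_{1/n}(T)$ for every $n\in I$. This again contradicts (iii). ☐

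**Corollary 3.3** *Let $B$ be admissible and strongly monotone, with zero $z$. Then the assertions of Theorem 3.2 hold if and only if $B$ is single-valued, is locally Lipschitz-continuous on $\mathcal H\smallsetminus\{z\}$, and satisfies $\|Bx\|\le k\|x-z\|$ on $\mathcal H$ for some $k>0$.*

*Proof.* Inequality (2.3) implies $\|b-b'\|\le\|x-x'\|/\beta$. Conversely, if $B$ is $\alpha$-strongly monotone, $\|b-b'\|\le k\|x-x'\|$ implies (2.3) with $\beta=\alpha/k^2$. ☐

**Example 3.4** Let $\mathcal H=\ell^2$, let $(w_k)\in\ell^2$ have positive entries, and let $B$ be the subdifferential of $x=(\xi_k)\mapsto\|x\|^2/2+\sum_kw_k|\xi_k|$. The range of $B-\mathrm{Id}$ lies in the compact set $\prod_k[-w_k,w_k]$, so (2.4) holds on every bounded set. Hence the assertions of Corollary 2.13 hold. Those of Theorem 3.2 fail, since $B$ is not single-valued.

## 4 Further nonexistence results

The proof of Theorem 2.10 excludes solutions along a geometric sequence of parameters. We now show that a suitable choice of $B$ excludes them for every parameter, even when $T$ is a strict contraction. We also estimate the infimal residual

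$$\varrho_\varepsilon(T,B)=\inf_{x\in\mathcal H}\|x-T(x-\varepsilon Bx)\|. \tag{4.1}$$

Let $\omega\colon[0,+\infty[\,\to[0,+\infty[$ be continuous, concave, and nondecreasing, with

$$\omega(0)=0,\qquad\lim_{t\downarrow0}\frac{\omega(t)}t=+\infty,\qquad\lim_{t\to+\infty}\frac{\omega(t)}t=0. \tag{4.2}$$

Let $\mathcal B_\omega$ be the class of operators $\mathrm{Id}+\nabla\varphi$, where $\varphi\colon\mathcal H\to\mathbb R$ is convex and differentiable and $\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\omega(\|x-y\|)$ for all $x$ and $y$. These operators are admissible and strongly monotone. For $\varepsilon>0$, set

$$\tau(\varepsilon)=\max\{t\ge0\mid t\le\varepsilon\omega(t)\}\in\,]0,+\infty[. \tag{4.3}$$

By concavity, $t\le\varepsilon\omega(t)\Leftrightarrow t\le\tau(\varepsilon)$. Moreover, $\tau(\varepsilon)/\varepsilon=\omega(\tau(\varepsilon))$, and this quantity is nondecreasing in $\varepsilon$.

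**Theorem 4.1** *Let $\omega$ be as above.*

(i) *For every $B\in\mathcal B_\omega$, every nonexpansive operator $T$, and every $\varepsilon\in\,]0,1/2]$, we have $\varrho_\varepsilon(T,B)\le\tau(2\varepsilon)$.*

(ii) *Suppose that $\dim\mathcal H=+\infty$ and let $\theta\in\,]0,1[$. Then there are $B\in\mathcal B_\omega$, a strict contraction $T$ with constant $\theta$, and $\gamma>0$ such that*

$$(\forall\varepsilon\in\,]0,1[)\quad\varrho_\varepsilon(T,B)\ge\tau(\gamma\varepsilon)>0. \tag{4.4}$$

*Proof.* (i): We begin with a standard variant of the Baillon-Haddad inequality [2]. Fix $x$ and $y$, and set $g=\nabla\varphi(x)-\nabla\varphi(y)$. Suppose that $g\neq0$ and let $s\geq0$. The function $\psi=\varphi-\langle\cdot\mid\nabla\varphi(y)\rangle$ is minimal at $y$, so

$$\psi(y)\le\psi(x-sg/\|g\|)\le\psi(x)-s\|g\|+s\omega(s).$$

Adding the inequality obtained by exchanging $x$ and $y$, we get

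$$\langle x-y\mid g\rangle\ge2s\big(\|g\|-\omega(s)\big). \tag{4.5}$$

Take $s=\varepsilon\|g\|$. If $s>\tau(2\varepsilon)$, then $\omega(s)<\|g\|/2$, and (4.5) gives $\langle x-y\mid g\rangle\ge\varepsilon\|g\|^2$. Otherwise, $\varepsilon^2\|g\|^2\le\tau(2\varepsilon)^2$, and this also covers the case $g=0$. Since $\langle x-y\mid g\rangle\geq0$ and $\varepsilon\leq1/2$, the operator $F=T(\mathrm{Id}-\varepsilon B)$ satisfies in all cases

$$\begin{aligned}\|Fx-Fy\|^2&\le(1-\varepsilon)^2\|x-y\|^2-\varepsilon\langle x-y\mid g\rangle+\varepsilon^2\|g\|^2\\&\le(1-\varepsilon)^2\|x-y\|^2+\tau(2\varepsilon)^2.\end{aligned} \tag{4.6}$$

We now use a lifting, in the spirit of the extension theory for Hölder maps [12]. Let $(f_x)_{x\in\mathcal H}$ be an orthonormal family in an auxiliary Hilbert space $\mathcal G$. By (4.6), the map

$$\big((1-\varepsilon)x,\ \tau(2\varepsilon)f_x\big)\mapsto Fx$$

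is nonexpansive. Extend it to a nonexpansive map $N\colon\mathcal H\oplus\mathcal G\to\mathcal H$. The strict contraction $x\mapsto N((1-\varepsilon)x,0)$ has a fixed point $x$, and

$$\|x-Fx\|=\big\|N((1-\varepsilon)x,0)-N((1-\varepsilon)x,\tau(2\varepsilon)f_x)\big\|\le\tau(2\varepsilon).$$

(ii): Fix a unit vector $e$, set $\mathcal H_0=\{e\}^\perp$, and let $P=P_{\mathcal H_0}$. Define $B=\mathrm{Id}+\nabla\varphi$, where

$$\varphi\colon x\mapsto\langle x\mid e\rangle+\frac13\int_0^{\|Px\|}\omega(t)\,dt. \tag{4.7}$$

This function is convex and $\nabla\varphi(x)=e+\Omega(Px)/3$, where $\Omega y=\omega(\|y\|)y/\|y\|$ and $\Omega0=0$. Let $\|y\|\ge\|y'\|>0$ and $t=\|y-y'\|$. Since $\omega$ is subadditive and $\omega(s)/s$ is nonincreasing,

$$\|\Omega y-\Omega y'\|\le\omega(\|y\|)-\omega(\|y'\|)+\omega(\|y'\|)\min\{2,t/\|y'\|\}\le3\omega(t).$$

The final bound also holds when $y'=0$. Hence $B\in\mathcal B_\omega$.

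By [4], the unit sphere of an infinite-dimensional normed space is a Lipschitz retract of the unit ball. Extending such a retraction radially, we obtain a map $V$ from $\mathcal H_0$ to its unit sphere which is Lipschitz-continuous, with constant $\lambda$ say, and satisfies $Vy=y/\|y\|$ when $\|y\|\ge1$. Set $\widetilde V(s,y)=sV(y/s)$ for $s>0$, and $\widetilde V(0,y)=0$.

The map $\widetilde V$ is Lipschitz-continuous in $y$ with constant $\lambda$, and in $s$ with constant $1+\lambda$. To check the latter, note that $\widetilde V(\cdot,0)$ is linear with slope of norm $1$, and so is $\widetilde V(\cdot,y)$ on $[0,\|y\|]$ when $y\neq0$. For $s\ge s'\ge\|y\|>0$,

$$\|\widetilde V(s,y)-\widetilde V(s',y)\|\le s-s'+s'\lambda\|y\|\Big(\frac1{s'}-\frac1s\Big)\le(1+\lambda)(s-s').$$

Set $k=\theta/(1+2\lambda)$, and choose $\nu\in\,]0,k/27]$ such that $\nu\,\omega(\tau(2\nu))\le1$. Define

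$$\xi(t)=\int_0^{\nu t}\omega(\tau(s))\,ds\quad(0\le t\le2),$$

and extend $\xi$ by $0$ for $t<0$ and by $\xi(2)$ for $t>2$. Then $\xi$ is nondecreasing and nonexpansive. Since $\omega(\tau(s))=\tau(s)/s$ is nondecreasing,

$$(\forall t\in\,]0,2])\quad\tau(\nu t/2)\le\xi(t)\le\tau(\nu t). \tag{4.8}$$

The operator

$$T\colon x\mapsto k\,\widetilde V\big(\xi(-\langle x\mid e\rangle),Px\big) \tag{4.9}$$

maps $\mathcal H$ into $\mathcal H_0$ and is Lipschitz-continuous with constant $k(1+2\lambda)=\theta$.

Fix $\varepsilon\in\,]0,1[$ and $x\in\mathcal H$, and set $y=x-\varepsilon Bx$. Suppose that

$$\|x-Ty\|<\frac k2\,\xi(\varepsilon/2). \tag{4.10}$$

Since $Ty\in\mathcal H_0$ and $\xi(\varepsilon/2)\le\varepsilon/2$, we have $|\langle x\mid e\rangle|\le\varepsilon/2$. Thus $-\langle y\mid e\rangle=\varepsilon-(1-\varepsilon)\langle x\mid e\rangle$ lies in $[\varepsilon/2,3\varepsilon/2]$. By (4.8), the number $s=\xi(-\langle y\mid e\rangle)$ satisfies

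$$0<\xi(\varepsilon/2)\le s\le\tau(k\varepsilon/18). \tag{4.11}$$

We have $\|Ty\|=ks$, so (4.10) implies that $t=\|Px\|$ lies in $]ks/2,3ks/2[$. By concavity and (4.11),

$$\frac{\varepsilon\omega(t)}3\ge\frac{k\varepsilon\omega(s)}6\ge3s.$$

Consequently,

$$Py=-\Big(\frac{\varepsilon\omega(t)}3-(1-\varepsilon)t\Big)\frac{Px}t$$

is a negative multiple of $Px$ of norm at least $s$. It follows that $Ty=-ksPx/t$. Hence $\|x-Ty\|\ge t+ks$, which contradicts (4.10).

We have shown that $\varrho_\varepsilon(T,B)\ge(k/2)\xi(\varepsilon/2)$. By (4.8) and the monotonicity of $s\mapsto\tau(s)/s$,

$$\varrho_\varepsilon(T,B)\ge\frac k2\,\tau(\nu\varepsilon/4)\ge\tau(k\nu\varepsilon/8).$$

This is (4.4) with $\gamma=k\nu/8$. ☐

**Remark 4.2** If $\omega(t)=Lt$, the members of $\mathcal B_\omega$ are covered by [7, Theorem 2.3], and (1.1) is uniquely solvable for small $\varepsilon$. Theorem 4.1(ii) shows that, in infinite dimension, no modulus as in (4.2) can take the place of the linear one. The upper bound in Theorem 4.1(i) uses the gradient structure through (4.5), and we make no claim about the order of the residual without it.

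For $\omega(t)=t^a$ we have $\tau(\varepsilon)=\varepsilon^{1/(1-a)}$, which gives the exact exponent in the Hölder case.

**Corollary 4.3** *Let $a\in\,]0,1[$ and $\omega\colon t\mapsto t^a$. Then $\varrho_\varepsilon(T,B)\le(2\varepsilon)^{1/(1-a)}$ for every $B\in\mathcal B_\omega$, every nonexpansive operator $T$, and every $\varepsilon\in\,]0,1/2]$. If $\dim\mathcal H=+\infty$, there are $B\in\mathcal B_\omega$, a strict contraction $T$ with arbitrarily small constant, and $\gamma>0$ such that $\varrho_\varepsilon(T,B)\ge(\gamma\varepsilon)^{1/(1-a)}$ for every $\varepsilon\in\,]0,1[$. For this pair, (1.1) has no solution for any $\varepsilon\in\,]0,1[$.*
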